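\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Markov Degrees of Uniform Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest degree needed in a Markov basis is determined, to first order in the exponent, for the model of all $k$-way marginals of $n$ variables with $q$ values each. For fixed $k,q\ge 2$ and $n\to\infty$ it is $d^{(1/2+o(1))d}$, where $d$ is the rank of the model. In particular, the complete graph has Markov width $n^{(1/2+o(1))n^2}$. At the other extreme, for complexes whose smallest non-face has $g\ge3$ elements, the models with a Markov basis in the least possible degree $2^{g-1}$ are classified.
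\end{abstract}

\maketitle

\section{Introduction}

Markov bases are used in statistics to sample contingency tables with prescribed marginals, and they appear in commutative algebra as generating sets of toric ideals \cite{DiSt}. Kahle \cite{Kahle} bounded the degrees and supports of their elements from below, and deduced that marginal polytopes are neighborly. Here we ask how far the largest degree lies above his bound. We begin with the notation.

Let $N=\set{1,\dots,n}$ and $\X=\prod_{i\in N}\X_i$, where each $\X_i$ is finite with at least two elements. A \emph{table} is a function $u:\X\to\mathbb N_0$. Its marginal on $B\subseteq N$ is obtained by summing over the variables outside $B$. A simplicial complex $\Delta$ on $N$ defines a \emph{hierarchical model}, in which the marginals on all $B\in\Delta$ are prescribed. Let $V_\Delta\subseteq\mathbb R^{\X}$ be spanned by the functions that depend only on the variables of one face, and put
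\[
\langle u,f\rangle=\sum_{x\in\X}u(x)f(x).
\]
Two tables have the same marginals exactly when their difference is orthogonal to $V_\Delta$. An integer vector $m$ orthogonal to $V_\Delta$ is a \emph{move}. Its positive and negative parts $m^+$ and $m^-$ have the same sum, the \emph{degree} of $m$.

\begin{definition}[Markov degree]
A finite set of moves is a \emph{Markov basis} if any two tables with the same marginals are joined by a sequence of tables whose consecutive differences lie in the set, up to sign. The \emph{Markov degree} $\mu(\Delta)$ is the least $D$ such that the moves of degree at most $D$ form a Markov basis.
\end{definition}

By \cite{DiSt}, $\mu(\Delta)$ is also the largest degree of a minimal generator of the toric ideal
\[
\mathcal I_\Delta=\big(p^{m^+}-p^{m^-}: m\text{ a move}\big)\subseteq\mathbb C[p_x:x\in\X].
\]

\begin{example}[Uniform complexes]
Let $\Delta_k=\set{B\subseteq N:|B|\le k}$ and $\X_i=\set{0,\dots,q-1}$. The indicator functions of the sets $\set{x:x_i=y_i\text{ for }i\in B}$, with $|B|\le k$ and all $y_i\neq0$, form a basis of $V_{\Delta_k}$. So the model has rank
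\begin{equation}\label{eq:rank}
d=\sum_{j=0}^k\binom nj(q-1)^j .
\end{equation}
For $q=2$, the space $V_{\Delta_k}$ consists of the polynomial functions of degree at most $k$ on the cube. For $q=k=2$, the number $\mu(\Delta_2)$ is called the \emph{Markov width} of the complete graph $K_n$ \cite{DeSu}.
\end{example}

\begin{theorem}[{\cite[Sections 2 and 4]{Kahle}}]\label{thm:kahle}
Let $g$ be the least cardinality of a non-face of $\Delta$. Every non-zero move has degree at least $2^{g-1}$. If the variables are binary and $\Delta$ has only one minimal non-face, then $\mu(\Delta)=2^{g-1}$.
\end{theorem}

The first assertion is in effect one about the uniform complex $\Delta_{g-1}$, since every move for $\Delta$ is a move for $\Delta_{g-1}$. In Section \ref{sec:largest} we show that, for fixed $g\ge3$ and $q$, the Markov degree of this complex is $d^{(1/2+o(1))d}$. To first order in the exponent, this is as large as Hadamard's inequality permits. Section \ref{sec:equations} shows that such degrees are needed already to describe the exponential family as a set. In Section \ref{sec:minimal} we determine, for $g\ge 3$, all models to which the second assertion extends.

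\section{The largest degree}\label{sec:largest}

\begin{theorem}\label{thm:main}
Let $k,q\ge2$ be integers, possibly depending on $n$, with $kq\le n^{1/20}$. Let each variable have $q$ values, and let $d$ be as in \eqref{eq:rank}. Then, as $n\to\infty$,
\[
(1-o(1))\,\frac{kd}{2}\log\frac{n}{k^2}\;\le\;\log\mu(\Delta_k)\;\le\;(1+o(1))\,\frac{kd}{2}\log n .
\]
If moreover $k=n^{o(1)}$, then $\mu(\Delta_k)=n^{(1/2+o(1))kd}$. For fixed $k$ and $q$ this is $d^{(1/2+o(1))d}$.
\end{theorem}

\begin{remark}[Graph models]
For $k=q=2$ we obtain that $K_n$ has Markov width
\[
n^{(1/2+o(1))n^2}.
\]
This is also the largest degree of a minimal generator of the cut ideal of $K_{n+1}$ \cite{StSu}. Develin and Sullivant \cite{DeSu} proved the lower bound $2n-2$, and Kr\'al', Norine and Pangr\'ac \cite{KNP} raised it to $n^{2-\eps}$.

Superpolynomial growth can be extracted from the universality theorem of De Loera and Onn \cite{DLO} for three-way tables, by replacing each variable with the indicators of its values. That route cannot give more than $2^{O(n^2)}$, because the marginal matrix of a three-way table has only three ones per column. The exponential degrees found in \cite{GMS} concern complexes whose dimension is proportional to $n$.
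\end{remark}

\begin{remark}[Origin of the large numbers]
We start from the ill-conditioned matrices of Alon and Vu \cite{AV}, which build on work of H\aa stad \cite{Has}. Polynomials of degree $k$ that need coefficients of size $n^{\Omega(n^k)}$ were constructed in \cite{Pod,BHPS}, and the idea of using one linear example repeatedly, along an ordering of multi-indices, occurs there. Those results concern $V_{\Delta_k}$ and not its orthogonal complement. For Markov bases there is a further obstacle: a large move can often be replaced by small moves that pass through other cells. To prevent this, we carry out the construction inside a face of the marginal polytope.
\end{remark}

The upper bound is standard. The toric ideal of an integer $d\times\nu$ matrix of rank $d$, with maximal minors of absolute value at most $D$, is generated in degree at most $(d+1)(\nu-d)D$ \cite[Theorem 4.7]{Stu}. Take as rows the basis of $V_{\Delta_k}$ described above. Each column has at most $(n+1)^k$ ones, so Hadamard's inequality gives
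\[
\mu(\Delta_k)\le(d+1)\,q^n\,(n+1)^{kd/2}.
\]

For the lower bound we first construct a small face that forces multiplication by a large number. In the binary case we then connect many such multiplications in series. Finally we transfer the result to larger alphabets.

\subsection{Facial sets}

A set $F\subseteq\X$ is \emph{facial} if it is the zero set of a non-negative function in $V_\Delta$. These sets correspond to the faces of the marginal polytope. For the binary model $\Delta_k$ we say \emph{$k$-facial}.

Facial sets can be cut out in stages. If $F$ is facial and $f\in V_\Delta$ is non-negative on $F$, then $F\cap\set{f=0}$ is facial, as one sees by adding to $f$ a large multiple of the function defining $F$. The following lemma is well known; compare \cite{OHH}.

\begin{lemma}\label{lem:face}
Let $F$ be facial. If a table is supported in $F$, then so is every table with the same marginals. The elements of any Markov basis that are supported in $F$ generate the group of all moves supported in $F$.
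\end{lemma}

\begin{proof}
Let $f\ge0$ define $F$. A table $u$ is supported in $F$ if and only if $\langle u,f\rangle=0$, and this number depends only on the marginals. If a move $m$ is supported in $F$, then so is every step of a path from $m^-$ to $m^+$.
\end{proof}

\begin{lemma}\label{lem:block}
For every large $b$ there are a rational linear form $\theta$ on $\mathbb R^b$ and a $2$-facial set
\[
Y=\set{0}\cup\A\cup\set{w^-,w^+}\subseteq\set{0,1}^b
\]
such that $\A$ is a basis of $\ker\theta$, the supports of $w^-$ and $w^+$ are incomparable, and
\[
\theta(w^-)=1,\qquad \lambda:=\theta(w^+)\ge b^{(1/2-o(1))b}.
\]
\end{lemma}

\begin{proof}
Put $h=\lceil b/\sqrt{\log b}\,\rceil$ and $r=b-h-3$. We write $\delta_l$ for the unit vectors.

\emph{The form $\theta$.} Alon and Vu \cite{AV} showed that there is an invertible $r\times r$ matrix $M$ of zeros and ones whose inverse has an entry of absolute value $\lambda=r^{(1/2+o(1))r}$. We may assume that it is in position $(1,1)$. Extend the first column of $M$ by the entries $1,0$ and the other columns by $0,0$, and add the vector $\delta_{r+1}+\delta_{r+2}$. The resulting vectors $a_1,\dots,a_{r+1}\in\set{0,1}^{r+2}$ are a basis of the kernel of
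\[
\theta(x)=\pm\Big(\sum_{l=1}^r (M^{-1})_{1l}\,x_l-x_{r+1}+x_{r+2}\Big).
\]
For a suitable sign, some coordinate $l^+$ has coefficient $\lambda$ and some coordinate $l^-$ has coefficient $1$. All coordinates added below have coefficient zero in $\theta$.

\emph{Removing other vertices from the span.} We use an argument in the style of Odlyzko \cite{Odl}. Append $h$ independent uniform bits to each $a_j$. Call the results $\hat a_j$, and let $U\subseteq\mathbb R^{b-1}$ be their span.

A $0/1$ vector in $U$ other than $0$ and the $\hat a_j$ has the form $\sum c_j\hat a_j$, where $\sum c_ja_j$ is a $0/1$ vector and $c$ has $s\ge2$ non-zero entries. For each support there are at most $2^s$ such $c$, since an $s$-dimensional space contains at most $2^s$ vectors of zeros and ones. Fix one of them. An appended coordinate of $\sum c_j\hat a_j$ lies in $\set{0,1}$ with probability at most $3/4$, because varying two of the relevant bits produces at least three values. This probability is also at most $2/\sqrt s$, because a random subset sum of $s$ non-zero reals takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$ \cite{Erd}. Splitting at $s=\sqrt b$, we bound the expected number of unwanted vectors by
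\[
b\,(2b)^{\sqrt b}(3/4)^h+3^b\big(2b^{-1/4}\big)^h=o(1).
\]
Fix a choice for which there are none.

\emph{The face.} Let $P$ consist of $l^-$, $l^+$ and the $h$ appended coordinates. On $U$, the sum of the appended coordinates equals a linear function of the first $r+2$ coordinates. Subtract this function from the sum and add a large multiple of $\theta$. This gives a linear form $\psi$ that vanishes on $U$ and has positive coefficients on $P$. For large $C$, the quadratic form
\[
\Phi(x)=\operatorname{dist}(x,U)^2+C\psi(x)^2
\]
has a positive coefficient at $x_lx_{l'}$ for all distinct $l,l'\in P$.

Add a last coordinate $x_b$. First impose $x_bx_l=0$ for all $l<b$ outside $P$. Then consider
\[
\Phi(x_1,\dots,x_{b-1})-x_b\sum_{l\in P}\Phi(\delta_l)\,x_l .
\]
For $x_b=0$ this is non-negative and vanishes exactly on $U$. For $x_b=1$ it is the sum of the mixed terms of $\Phi$ on $P$. So it is non-negative, and it vanishes exactly when at most one $x_l$ with $l\in P$ equals one. Hence
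\[
Y=\set{0,\hat a_1,\dots,\hat a_{r+1},\delta_b}\cup\set{\delta_b+\delta_l:l\in P}
\]
is $2$-facial. Put $w^\pm=\delta_b+\delta_{l^\pm}$. The other $r+2+h=b-1$ non-zero elements are linearly independent and lie in $\ker\theta$.
\end{proof}

\subsection{The binary case}

Take disjoint \emph{blocks} $0,1,\dots,L$ of $b$ variables each. Block $i$ carries copies $Y_i,\A_i,\theta_i,w_i^\pm$ of the objects in Lemma \ref{lem:block}. We call the vectors $w_i^\pm$ \emph{ports} and the elements of $\A_1,\dots,\A_L$ \emph{letters}. Block $0$ serves only to close off the two ends of the construction.

For $v\in\A_i$ choose a linear form $\ell_v$ in the variables of block $i$ that is $1$ at $v$ and $0$ at the other letters. Unless block $i$ holds a port, $\ell_v$ indicates whether it holds $v$. For a set $\xi$ of letters put $\ell_\xi=\prod_{v\in\xi}\ell_v$. A \emph{word} is a set of $k-1$ letters from distinct blocks. It \emph{avoids} a block if it has no letter there.

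\begin{definition}
A \emph{chain} is a sequence of $T\ge2$ distinct pairs $(i_t,\xi_t)$, $t=1,\dots,T$, where $i_t\in\set{1,\dots,L}$ and $\xi_t$ is a word. We require that $\xi_t$ and $\xi_{t+1}$ share exactly $k-2$ letters, and that both avoid the blocks $i_t$ and $i_{t+1}$.
\end{definition}

Each pair of a chain will contribute a factor $\lambda$ to the degree. Fix a chain, and extend it by $i_0=i_{T+1}=0$, $\xi_0=\xi_2$ and $\xi_{T+1}=\xi_{T-1}$. For $0\le t\le T$, the \emph{link} $t$ has the two \emph{ends}
\[
(i_t^-,\xi_t^-)=(i_t,\xi_t),\qquad (i_t^+,\xi_t^+)=(i_{t+1},\xi_{t+1}).
\]
Write $\xi_t^\pm=\eta_t\cup\set{v_t^\pm}$ with $\eta_t=\xi_t\cap\xi_{t+1}$, and let $j_t^\pm$ be the block of $v_t^\pm$.

Among the links with given values of $i^-,i^+,j^-,j^+$, the words $\xi_t^-$ are distinct, and so are the words $\xi_t^+$. Each of these links therefore shares a word with at most two others. Using three colors, we partition all links into $O(L^4)$ \emph{types} $\tau$ such that
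\begin{itemize}
\item $i^\pm$ and $j^\pm$ have constant values $i_\tau^\pm$ and $j_\tau^\pm$ on the type $\tau$, and
\item a word occurs in at most one link of each type.
\end{itemize}
Let $R=\lceil\sqrt b\,\rceil$, and label the letters of each block injectively by $\set{1,\dots,R}^2$. The \emph{address} $(a_t,c_t)$ of link $t$ is the label of $v_t^-$.

For each type introduce two new variables $s_\tau^-,s_\tau^+$, called \emph{switches}, and new variables $y_{\tau,a},z_{\tau,c}$ for $0\le a,c\le R$. Altogether there are $O(L^4\sqrt b)$ of these auxiliary variables. For $\eps\in\set{-,+}$ put
\[
y_\tau=\sum_a y_{\tau,a},\qquad z_\tau=\sum_c z_{\tau,c},\qquad
\gamma_\tau^\eps=s_\tau^\eps(1-y_\tau)(1-z_\tau).
\]
Let $F$ be the set of $0/1$ vectors that vanish in any remaining variables and obey the following rules for all $\tau$ and $\eps$.

\begin{enumerate}
\item[(R1)] Block $i$ lies in $Y_i$ for every $i$. At most one switch, at most one $y$-variable and at most one $z$-variable equals one. Moreover $(y_\tau+z_\tau)(1-s_\tau^--s_\tau^+)=0$.
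\item[(R2)] $\theta_i\,(y_\tau+z_\tau)=0$ for all $i\ge0$. For $i\ge1$ also $\theta_i\,(1-\sum s_\tau^\eps)=0$, where the sum is over the pairs $(\tau,\eps)$ with $i_\tau^\eps=i$.
\item[(R3)] If $s_\tau^\eps=1$, then block $i_\tau^\eps$ vanishes outside the support of its port $w^\eps$. If in addition $j_\tau^-\ne j_\tau^+$, then block $j_\tau^{-\eps}$ vanishes.
\item[(R4)] $s_\tau^\eps\,\theta_{i_\tau^\eps}=\theta(w^\eps)\,\gamma_\tau^\eps$.
\item[(R5)] $s_\tau^\eps\,\ell_\xi=0$ for every word $\xi$ avoiding block $i_\tau^\eps$, unless $\xi=\xi_t^\eps$ for a link $t$ of type $\tau$.
\item[(R6)] $y_{\tau,a}\,\ell_\xi=0$ for every word $\xi$, unless $\xi$ occurs in a link $t$ of type $\tau$ with $a_t=a$. The same holds for $z_{\tau,c}$ and $c_t$.
\item[(R7)] $y_{\tau,a}\,(1-\sum_v\ell_v)=0$ for $a\ge1$, where $v$ runs through $\A_{j_\tau^-}\cup\A_{j_\tau^+}$.
\end{enumerate}

\begin{lemma}\label{lem:facial}
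The set $F$ is $k$-facial.
\end{lemma}

\begin{proof}
We impose the conditions in the order listed. Each must be expressed by polynomials of degree at most $k$ that are non-negative on the set obtained so far.

For (R1) use Lemma \ref{lem:block}, products of two variables, and the displayed product. After this, $\theta_i\in\set{0,1,\lambda}$, so the products in (R2) are non-negative. Rule (R3) is given by products of two variables.

By (R1) we have
\begin{equation}\label{eq:gamma}
\gamma_\tau^-+\gamma_\tau^+=s_\tau^-+s_\tau^+-y_\tau-z_\tau+y_\tau z_\tau .
\end{equation}
If $s_\tau^\eps=1$, then (R3) excludes the port $w^{-\eps}$ from block $i_\tau^\eps$. So $s_\tau^\eps\theta_{i_\tau^\eps}/\theta(w^\eps)$ is $0$ or $1$, and by (R2) it is at most $\gamma_\tau^\eps$. The sum over both signs of the non-negative functions $\gamma_\tau^\eps-s_\tau^\eps\theta_{i_\tau^\eps}/\theta(w^\eps)$ is quadratic by \eqref{eq:gamma}. Its vanishing is (R4).

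By (R2), if $s_\tau^\eps=1$ then only the blocks $0$ and $i_\tau^\eps$ can hold a port, and if a $y$- or $z$-variable equals one then no block does. The products in (R5) and (R6) are therefore non-negative, and they have degree $k$. Finally, if $y_{\tau,a}=1$, then a switch of type $\tau$ equals one. By (R3) the sum in (R7) is then $0$ or $1$.
\end{proof}

For a link $t$ of type $\tau$ define
\[
\chi_t^\eps=\gamma_\tau^\eps\,\ell_{\xi_t^\eps}.
\]
By (R2), this function takes only the values $0$ and $1$ on $F$. We write $f\sim f'$ if $f-f'$ agrees on $F$ with a polynomial of degree at most $k$.

\begin{lemma}\label{lem:relation}
We have $\chi_T^-\sim\lambda^T\chi_0^-$.
\end{lemma}

\begin{proof}
All identities below are on $F$. For $i\ge1$, rules (R2) and (R4) give $\theta_i=\sum\theta(w^\eps)\gamma_\tau^\eps$, summed over the pairs with $i_\tau^\eps=i$. Let $1\le t\le T$, take $i=i_t$, and multiply by $\ell_{\xi_t}$. By (R5), only the two links having $(i_t,\xi_t)$ as an end contribute. Thus
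\begin{equation}\label{eq:node}
\lambda\chi_{t-1}^++\chi_t^-=\theta_{i_t}\ell_{\xi_t}\sim0 .
\end{equation}

Now let $t$ be any link, with type $\tau$ and address $(a,c)$. The word $\xi_t^\eps$ avoids block $i_\tau^{-\eps}$ and occurs in no other link of type $\tau$. So (R5) gives $s_\tau^{-\eps}\ell_{\xi_t^\eps}=0$. Using \eqref{eq:gamma} and then (R6), we find
\[
\chi_t^\eps=(\gamma_\tau^-+\gamma_\tau^+)\,\ell_{\xi_t^\eps}
\sim y_\tau z_\tau\,\ell_{\xi_t^\eps}
=y_{\tau,a}z_{\tau,c}\,\ell_{\xi_t^\eps}.
\]
On the other hand, (R7) gives
\[
y_{\tau,a}z_{\tau,c}\,\ell_{\eta_t}=\sum_v y_{\tau,a}z_{\tau,c}\,\ell_{\eta_t\cup\set v},
\]
where $v$ runs through the letters of the blocks $j_\tau^\pm$. By (R6), a summand vanishes unless the word $\eta_t\cup\set v$ occurs in a link $t'$ of type $\tau$ with address $(a,c)$. In that case $\eta_{t'}=\eta_t$, since both are the part of this word outside the blocks $j_\tau^\pm$. The address gives $v_{t'}^-=v_t^-$, and hence $t'=t$. Only the summands $v=v_t^\pm$ remain, so
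\begin{equation}\label{eq:link}
\chi_t^-+\chi_t^+\sim y_{\tau,a}z_{\tau,c}\,\ell_{\eta_t}\sim0 .
\end{equation}
Together, \eqref{eq:node} and \eqref{eq:link} show that $\chi_t^-\sim\lambda\chi_{t-1}^-$ for $1\le t\le T$.
\end{proof}

It remains to check that the rules leave room for a move.

\begin{lemma}\label{lem:move}
There is a move $m$ supported in $F$ with $\langle m,\chi_0^-\rangle\ne0$. It can be chosen so that, at each point of its support, the non-zero blocks other than block $0$ are among the $k$ blocks used by a single pair $(i_t,\xi_t)$ of the chain.
\end{lemma}

\begin{proof}
As is customary for signed designs \cite{GLL}, encode $m$ by the polynomial $\sum_x m(x)X^x$ in $\mathbb Q[X_1,\dots,X_n]$. Let $J=(X_1-1,\dots,X_n-1)$. If this polynomial lies in $J^{k+1}$, then differentiating at $(1,\dots,1)$ shows that $m$ is orthogonal to all monomials of degree at most $k$.

Put $[x]=X^x-1\in J$. Modulo $J^2$ this equals $\sum_l x_l(X_l-1)$, which is linear in $x$. For a set $\xi$ of letters put $[\xi]=\prod_{v\in\xi}[v]$. We identify each auxiliary variable with its unit vector.

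Consider the end $\eps$ of a link $t$ of type $\tau$. Abbreviate $s=s_\tau^\eps$, $w=w^\eps_{i_t^\eps}$ and $v=v_t^\eps$, and put $W_{a,c}=[y_{\tau,a}][z_{\tau,c}]$. Define
\begin{align*}
\Gamma_{a,c}&=X^s\big(X^w-X^{y_{\tau,a}}-X^{z_{\tau,c}}+X^{y_{\tau,a}+z_{\tau,c}}\big)=X^s\big([w]+W_{a,c}\big),\\
E_t^\eps&=[\eta_t]\,\big(X^v\,\Gamma_{a_t,c_t}-\Gamma_{0,0}\big).
\end{align*}
Each exponent of $E_t^\eps$ is the sum of $s$, the letters of a subset $\zeta\subseteq\xi_t^\eps$, and one of
\[
w,\quad y_{\tau,a},\quad z_{\tau,c},\quad y_{\tau,a}+z_{\tau,c}.
\]
Here $(a,c)=(a_t,c_t)$ if $v\in\zeta$, and $(a,c)=(0,0)$ otherwise. These points satisfy (R1)--(R4), since both words of the link avoid block $i_t^\eps$. They satisfy (R5) and (R6), since $\zeta$ contains a word only if $\zeta=\xi_t^\eps$. They satisfy (R7), since $a\ge1$ implies $v\in\zeta$. So they lie in $F$.

Modulo $J^{k+1}$ we have
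\[
E_t^\eps\equiv[\xi_t^\eps][w]+[\eta_t]\big(W_{a_t,c_t}-W_{0,0}\big),
\]
and the second summand does not depend on $\eps$. Therefore $E=\sum_{t=0}^T\lambda^t(E_t^--E_t^+)$ satisfies
\[
E\equiv[\xi_0][w_0^-]-\lambda^T[\xi_{T+1}][w_0^+]
+\sum_{t=1}^T\lambda^{t-1}[\xi_t]\big(\lambda[w_{i_t}^-]-[w_{i_t}^+]\big).
\]
The vector $\lambda w^--w^+$ lies in $\ker\theta$, which is spanned by $\A$. Modulo $J^2$, the last factor is thus a rational combination of the $[v]$ with $v\in\A_{i_t}$. Substitute these combinations and call the resulting right-hand side $E'$.

In each exponent of $E'$, all auxiliary variables vanish, block $0$ lies in $Y_0$, and every other block is zero or a letter. Such points lie in $F$. Since $E-E'\in J^{k+1}$, a positive multiple of $E-E'$ encodes a move $m$ supported in $F$. The assertion about the blocks can be read off from the exponents.

Link $0$ is the only link with $i^-=0$, so its switch $s^-$ occurs only in $E_0^-$. Among the exponents of $E_0^-$, the function $\chi_0^-$ is non-zero only at the one containing the port and all of $\xi_0$. That exponent has coefficient $1$.
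\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $q=2$]
By Lemmas \ref{lem:face}, \ref{lem:facial} and \ref{lem:move}, every Markov basis contains a move $m'$ supported in $F$ for which the integer $\langle m',\chi_0^-\rangle$ is non-zero. As $\chi_T^-$ has values in $\set{0,1}$, Lemma \ref{lem:relation} gives
\begin{equation}\label{eq:degree}
\deg m'\ge|\langle m',\chi_T^-\rangle|=\lambda^T|\langle m',\chi_0^-\rangle|\ge\lambda^T .
\end{equation}

We now choose the parameters and a long chain. Let $L=k^2\lceil\log n\rceil$ and $b=\lfloor n/(L+2)\rfloor$. At least $b$ variables lie outside the blocks. They suffice as auxiliary variables, because $L^9=o(n)$ implies $L^4\sqrt b=o(b)$.

Fix two words $\xi',\xi''$ that use the blocks $1,\dots,k-1$ and differ in one letter. For $i\ge k$, the words avoiding block $i$ are the bases of a matroid, namely a truncated partition matroid. In a matroid with at least three bases, every edge of the basis exchange graph lies on a Hamiltonian cycle \cite{HH}. So these words can be listed from $\xi'$ to $\xi''$, exchanging one letter at each step. Pair them with $i$, and concatenate the lists for $i=k,\dots,L$. The result is a chain of length
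\[
T=(L-k+1)\binom{L-1}{k-1}(b-1)^{k-1}.
\]
Since $k^2=o(L)$, $k=o(b)$ and $Lb=n(1-O(1/L))$, we have
\[
Tb=(1+o(1))\frac{n^k}{(k-1)!}=(1+o(1))\,kd .
\]
Also $\log b=(1-o(1))\log(n/k^2)$. The lower bound follows from \eqref{eq:degree} and $\log\lambda\ge(\frac12-o(1))\,b\log b$.
\end{proof}

\subsection{The non-binary case}

Restricting every variable to two values would lose a factor $(q-1)^k$ in the exponent. Instead we place $q-1$ blocks on the same variables.

\begin{proof}[Proof of Theorem \ref{thm:main} for general $q$]
Represent each variable by the indicators of its values $1,\dots,q-1$. This embeds $\X$ in a cube of dimension $n(q-1)$, and $V_{\Delta_k}$ consists of the restrictions of the polynomials of degree at most $k$.

Keep $L$ and $b$ as above, and form $L$ \emph{groups} of $b$ variables. Each group provides $q-1$ blocks, one for the indicators of each non-zero value. For block $0$ and the auxiliary variables use the indicators of the value $1$ of distinct further variables. There are enough of these, since $(Lq)^9=o(n)$.

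For each block $i$ outside the first $k-1$ groups, consider the words whose letters lie in distinct groups, all different from the group of $i$. These are again the bases of a truncated partition matroid. Listing and concatenating them as before gives a chain on $L(q-1)$ blocks with
\[
T=(L-k+1)\binom{L-1}{k-1}(q-1)^k(b-1)^{k-1},\qquad Tb=(1+o(1))\,kd .
\]
Let $F$ be the set constructed from this chain. Then $F\cap\X$ is facial for the $q$-ary model, and Lemma \ref{lem:relation} holds on it. The move of Lemma \ref{lem:move} is supported in $\X$, because none of its points has two non-zero blocks in one group. Hence \eqref{eq:degree} applies unchanged.
\end{proof}

\section{Equations of the exponential family}\label{sec:equations}

Let $\mathcal E_\Delta$ be the family of positive probability measures $p$ on $\X$ with $\log p\in V_\Delta$. Its closure consists of the probability measures at which $\mathcal I_\Delta$ vanishes \cite[Theorem 3.2]{GMS}. Kahle \cite{Kahle} obtains neighborliness by observing that measures of small support satisfy all these equations. One might hope that membership in the closure can always be tested by equations of much smaller degree than those needed to generate the ideal. The same face rules this out.

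\begin{theorem}
Under the assumptions of Theorem \ref{thm:main}, let $D$ be least such that the elements of $\mathcal I_{\Delta_k}$ of degree at most $D$ cut out $\overline{\mathcal E_{\Delta_k}}$ in the probability simplex. Then $D$ satisfies the bounds stated there for $\mu(\Delta_k)$.
\end{theorem}

\begin{proof}
Clearly $D\le\mu(\Delta_k)$. Let $F\subseteq\X$ be the facial set constructed above. Let $p$ be the probability measure that is proportional to $2^{\chi_0^-}$ on $F$ and zero elsewhere. The binomial of the move in Lemma \ref{lem:move} does not vanish at $p$, so $p\notin\overline{\mathcal E_{\Delta_k}}$.

The elements of the ideal of degree less than $\lambda^T$ are spanned by binomials $p^u-p^{u'}$ of such degree, where $u$ and $u'$ have the same marginals. By Lemma \ref{lem:face}, both tables are supported in $F$ or neither is. If neither is, both monomials vanish at $p$. If both are, then $\langle u-u',\chi_0^-\rangle=0$ by \eqref{eq:degree}, and the monomials agree at $p$. Hence $D\ge\lambda^T$.
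\end{proof}

\section{Markov bases of minimal degree}\label{sec:minimal}

We finally ask when the bound of Theorem \ref{thm:kahle} is met by a whole Markov basis. For $g=2$ there are many examples, since decomposable models have quadratic Markov bases \cite{Dob}. For $g\ge3$, Kahle's example can be varied in only one way: a single variable of its minimal non-face may be given more values, or be replaced by several variables.

\begin{theorem}\label{thm:minimal}
Let the least cardinality of a non-face of $\Delta$ be $g\ge3$. If there is a set $K$ of $g-1$ binary variables such that every minimal non-face has the form $K\cup\set i$, then $\mu(\Delta)=2^{g-1}$. Otherwise $\mu(\Delta)\ge3\cdot2^{g-2}$.
\end{theorem}

\begin{proof}
For a set $B$ of binary variables put $e_B(x)=(-1)^{\sum_{i\in B}x_i}$ and $x^B=\prod_{i\in B}x_i$.

Suppose first that the minimal non-faces are $K\cup\set i$ for $i\in P$, with $K$ binary. The facets are $N\setminus P$ and the sets $N\setminus\set j$ with $j\in K$. So the moves are the products $e_K\cdot h$, where $h$ is an integer function of the variables outside $K$ whose sums over the variables in $P$ vanish. Such an $h$ is a sum, without cancellation, of functions of the same kind that have one entry $1$, one entry $-1$, and zeros elsewhere. Every move is therefore a sum, without cancellation, of moves of degree $2^{g-1}$. These form a Markov basis.

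Conversely, assume that $\mu(\Delta)<3\cdot2^{g-2}$. Restricting the values of a variable defines a facial set, so by Lemma \ref{lem:face} it does not increase the Markov degree. In particular we may pass to induced subcomplexes, by fixing the other variables. Theorem \ref{thm:kahle}, applied to the complex induced on a minimal non-face, shows that all minimal non-faces have exactly $g$ elements.

In the next three steps we restrict all variables to two values. The $e_B$ with $B\notin\Delta$ then span the orthogonal complement of $V_\Delta$ \cite[Section 2.1]{Kahle}. Equivalently, the moves are the products $e_Nf$, where $f$ is an integer combination of the monomials $x^S$ with $N\setminus S\notin\Delta$.

\emph{Two distinct minimal non-faces that meet have $g-1$ common elements.} Let $G_1,G_2$ have $t\ge1$ common elements. Pass to $N=G_1\cup G_2$ and put $S_i=N\setminus G_i$. The set $F=\set{x^{S_1}=1}\cup\set{x^{S_2}=1}$ is the zero set of
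\[
\sum_{i\in S_1,\;j\in S_2}(1-x_i)(1-x_j),
\]
and it is facial because $g\ge3$.

Let $e_Nf$ be a move supported in $F$. The complement of $F$ is closed under replacing ones by zeros, so every monomial of $f$ is divisible by $x^{S_1}$ or $x^{S_2}$. Since $\deg f\le|N|-g=|S_i|$, we get $f=ax^{S_1}+a'x^{S_2}$.

Put $m=e_N(x^{S_1}-x^{S_2})$. The first step of a path from $m^-$ to $m^+$ is supported in $F$. It is non-negative on $\set{x^{S_1}=x^{S_2}=1}$, where $m^-$ vanishes and $e_N$ takes both signs. This forces $a+a'=0$, so the step is a multiple of $m$. Hence $2^g-2^t=\deg m<3\cdot2^{g-2}$, and $t=g-1$.

\emph{No two minimal non-faces are disjoint.} Otherwise pass to their union $N=G_1\cup G_2$. A third minimal non-face in $N$ would meet both in $g-1$ elements, which is impossible for $g\ge3$. So each $f$ is a function of the variables in $G_1$ plus a function of those in $G_2$. Choose $i\in G_1$ and $j\in G_2$. The set $\set{x_i\ne x_j}$ is facial, and the moves supported in it are the multiples of $e_N(x_i-x_j)$. This move has degree $2^{2g-2}$, a contradiction.

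\emph{No $g+1$ variables contain three minimal non-faces.} Otherwise pass to these variables, and let the three non-faces be the complements of $1$, $2$ and $3$. Now every $f$ is affine. If $\set{1,2,3}\in\Delta$, then $\set{x_1+x_2+x_3\ne1}$ is facial. The moves supported in it are the multiples of $e_N(x_1+x_2+x_3-1)$, which has degree $3\cdot2^{g-2}$. If $\set{1,2,3}\notin\Delta$, then $g=3$ and $\Delta$ is the graph $K_4$, which has Markov width $6$ \cite{DeSu}. Both cases contradict the assumption.

It follows that the minimal non-faces have the form $K\cup\set i$, $i\in P$, with $|K|=g-1$. Indeed, given two of them, a third that does not contain their intersection would lie in their union.

\emph{The numbers of values.} Return to the original sets $\X_i$. Fix the variables outside $K\cup P$, and regard those in $P$ as one variable. This gives the model $\Delta_{g-1}$ on $g$ variables. Suppose that two of these have at least three values. Restrict them to three values and the remaining set $B$ of $g-2$ variables to two. The configurations on which the two ternary variables differ form a facial set. The moves supported there are the multiples of
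\[
e_B\otimes\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},
\]
which has degree $3\cdot2^{g-2}$. So at most one of the $g$ variables is non-binary. If $|P|\ge2$, it is the merged variable, and $K$ is binary. If $|P|=1$, we can choose $K$ to consist of binary variables.
\end{proof}

\begin{remark}[The gap is sharp]
For every $g\ge3$, the model $\Delta_{g-1}$ on $g-2$ binary and two ternary variables has Markov degree exactly $3\cdot2^{g-2}$. Its moves are $e_B\otimes h$, where $h$ is an integer $3\times3$ matrix with zero row and column sums. Each such matrix is a sum, without cancellation, of signed cycles of length four and six.
\end{remark}

\end{document}
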